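\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Training the Variational Method of Moments:\\ Efficiency After $\sqrt n$ Gradient Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational method of moments (VMM) solves a conditional moment problem through a game against a critic. Its efficiency theory concerns solutions of an explicitly regularized game, whereas in practice a neural critic is trained by gradient methods with little or no regularization. We prove that training alone yields efficiency. For a wide ReLU critic of any fixed depth, with no penalty and no constraint, the last iterate of gradient descent ascent attains Chamberlain's bound after order $\sqrt n$ steps. The efficient instruments need no smoothness, and for linear problems the starting point is arbitrary. By contrast, solving the same game exactly can be inconsistent. We show that $\sqrt n$ is the only order of training time that works for all problems and critics in our class, and that the same training method gives valid confidence intervals.
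\end{abstract}

\section{Introduction}

Many structural and causal parameters are identified as the unique $\theta_0\in\R^b$ satisfying
\begin{equation}\label{eq:cmr}
\E[\rho(X;\theta_0)\mid Z]=0,
\end{equation}
where $X$ is an observation, $Z$ is a function of $X$, and $\rho$ is a known residual with values in $\R^m$.

\begin{example}\label{ex:iv}
In linear instrumental variable regression we observe an outcome $Y$, treatment features $T$ and an instrument $Z$, and $\rho(X;\theta)=Y-\theta^\top T$. The efficient instrument is $\E[T\mid Z]/\E[\rho(X;\theta_0)^2\mid Z]$. The model does not restrict how this function depends on $Z$.
\end{example}

\citet{chamberlain} found the efficiency bound for \eqref{eq:cmr}. Classical methods reach it by estimating the efficient instruments or by using a growing sieve \citep{newey,aichen}. More recent methods let an adversarial critic search for violated moments \citep{deepgmm,dikkala}. \citet{vmm} joined the two traditions with the variational method of moments (VMM). They established efficiency for kernel critics, and for neural critics that carry a kernel penalty and are optimized globally.

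These results do not cover the neural estimator that is actually used. \citet{vmm} report that the kernel penalty trains very poorly. Their successful implementation updates both players by gradient steps, uses the current iterate to weight the moments, and stops early. It works well with no regularizer at all. They attribute this to implicit regularization and leave its analysis open. They also leave their neural inference algorithm without a guarantee.

The explanation cannot lie in the solution of the game. We will see that, for a large unregularized network, the exact solution essentially returns the prior estimate it was given. We therefore study the training path itself, and prove the following.
\begin{enumerate}
\item After $\tau_n$ steps, with $\tau_n\to\infty$ and $\tau_n=O(\sqrt n)$, the error of the last iterate is the sum of an average of the efficient influence function, an optimization error that does not depend on the data, and $o_p(n^{-1/2})$.
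\item The optimization error is $o(1/\tau_n)$. Hence $\tau_n\asymp\sqrt n$ gives an efficient estimator, with no smoothness or source condition on the instruments and no condition on the decay of the critic's spectrum.
\item No other order of $\tau_n$ does so in this generality. For each shorter or longer schedule there is a problem where even $\sqrt n$-consistency fails.
\item Training the inference game of \citet{vmm} in the same way estimates the efficient variance consistently.
\end{enumerate}
As far as we know, this is the first efficiency theorem for a gradient-trained adversarial estimator with a nonparametric critic. It concerns full-batch gradient descent ascent with a constant step size, and networks wide enough to stay close to their linearization. For nonlinear residuals, training must start in a fixed neighborhood of $\theta_0$.

Section~\ref{sec:def} defines the estimator and Section~\ref{sec:theory} gives its theory. Section~\ref{sec:neural} treats deep networks, Section~\ref{sec:inference} inference, and Section~\ref{sec:examples} examples. Related work is discussed in Section~\ref{sec:related}. Most proofs are in the appendix.

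\paragraph{Notation.} The data are $n$ independent copies of $X$, and $\E_n$ is their empirical mean. We write $|\cdot|$ for Euclidean norms, $\norm\cdot$ for Hilbert space and operator norms, and $^*$ for adjoints. $L_2$ is the space of square-integrable $\R^m$-valued functions of $Z$. Let $D(X;\theta)\in\R^{m\times b}$ be the Jacobian of $\rho$, and put
\[
V(Z;\theta)=\E[\rho(X;\theta)\rho(X;\theta)^\top\mid Z],\qquad V=V(Z;\theta_0),\qquad A=\E[D(X;\theta_0)\mid Z].
\]
The efficient information and the efficient influence function are
\[
\Omega_0=\E[A^\top V^{-1}A],\qquad \varphi(X)=-\Omega_0^{-1}A^\top V^{-1}\rho(X;\theta_0).
\]

\section{Trained VMM}\label{sec:def}

Given a prior estimate $\tilde\theta$, the unregularized VMM game has payoff
\[
\mathcal U_n(\theta,f;\tilde\theta)=\E_n[f(Z)^\top\rho(X;\theta)]-\tfrac14\E_n[(f(Z)^\top\rho(X;\tilde\theta))^2].
\]
The parameter $\theta$ minimizes the payoff and the critic $f$ maximizes it.

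\subsection{Solving the Game Exactly}

The exact $k$-step estimator minimizes $\sup_f\mathcal U_n(\theta,f;\tilde\theta)$ a total of $k$ times, starting from a fixed prior and using each solution as the next prior. It fails when the critic can interpolate, as a ReLU network of width at least $n$ can at distinct points.

\begin{lemma}\label{lem:exact}
Consider Example~\ref{ex:iv} with scalar $T\ne0$. Suppose that the critic can take arbitrary values at $Z_1,\dots,Z_n$, and that $Y/T$ has a density bounded away from zero near the initial prior $\tilde\theta$. If $k=o(\sqrt n/\log n)$, then the exact $k$-step estimator converges in probability to $\tilde\theta$, whatever the value of $\theta_0$.
\end{lemma}
\begin{proof}
Put $R_i=Y_i/T_i$. With prior $u$, maximizing over each $f(Z_i)$ gives the objective $n^{-1}\sum_i(R_i-\theta)^2/(R_i-u)^2$, where $0/0=0$. Its value at $\theta=u$ is at most one, so a minimizer satisfies $|\theta-u|\le(\sqrt n+1)\min_i|R_i-u|$. Uniformly over $u$ in a small fixed interval around $\tilde\theta$, this minimum is $O_p(n^{-1}\log n)$. The $k$ steps therefore move the estimate by $O_p(kn^{-1/2}\log n)=o_p(1)$.
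\end{proof}

\subsection{Training the Game}

Let the critic $f_w$ have weights $w$ in a separable Hilbert space $\Wcal_n$. We measure weights from their initial values, so training starts at $w^{(0)}=0$. Let $\Phi_w(z):\Wcal_n\to\R^m$ be the Jacobian of $f_w(z)$ in $w$, as computed by backpropagation. Given a starting point $\theta^{(0)}$ and a step size $\gamma$, write $\rho_t=\rho(X;\theta^{(t)})$ and iterate
\begin{equation}\label{eq:gda}
\begin{aligned}
w^{(t+1)}&=w^{(t)}+\gamma\,\E_n\big[\Phi_{w^{(t)}}(Z)^*\{\rho_t-\tfrac12\rho_t\rho_t^\top f_{w^{(t)}}(Z)\}\big],\\
\theta^{(t+1)}&=\theta^{(t)}-\gamma\,\E_n\big[D(X;\theta^{(t)})^\top f_{w^{(t)}}(Z)\big].
\end{aligned}
\end{equation}
This is gradient descent ascent on $\mathcal U_n$, with the prior set to the current iterate and not differentiated. The \emph{trained VMM} estimator is $\hat\theta_n=\theta^{(\tau_n)}$. It involves no penalty, projection, averaging or sample splitting. Any fixed ratio between the two players' step sizes can be obtained by rescaling $\theta$.

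\section{Theory for Trained VMM}\label{sec:theory}

\subsection{Convergence of Training}

We begin with two conditions on the moment problem. Neither requires any continuity in $Z$.

\begin{assumption}[Regular Residual]\label{a:rho}
The residual is three times continuously differentiable in $\theta$. On each bounded set of $\theta$, it and these derivatives are bounded uniformly in $X$.
\end{assumption}

\begin{assumption}[Non-Degeneracy]\label{a:nondeg}
For some $\lambda>0$ we have $V\succeq\lambda I$ almost surely, and $\Omega_0$ is invertible.
\end{assumption}

Next, we ask that the critic start at zero, be nearly linear in its weights, and have rich features. Write $\Phi=\Phi_0$, and let $\Kcal_n$ be the integral operator on $L_2$ with kernel $\Phi(z)\Phi(z')^*$.

\begin{assumption}[Wide Universal Critic]\label{a:critic}
The critic architecture and its initialization do not depend on the data, and:
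\begin{enumerate}
\item[(i)] $\sup_n\sup_z\norm{\Phi(z)}<\infty$;
\item[(ii)] for every fixed $R$, $\sup_{\norm w\le R}\sup_z\{\norm{\Phi_w(z)-\Phi(z)}+|f_w(z)-\Phi(z)w|\}=o(n^{-3/4})$;
\item[(iii)] $\Kcal_n$ converges in trace norm to an injective operator $\Kcal$.
\end{enumerate}
\end{assumption}

This holds for a kernel critic with any fixed bounded kernel whose RKHS is separable and dense in $L_2$. We verify it for deep networks in Section~\ref{sec:neural}. Finally, we specify where training may start.

\begin{assumption}[Starting Point and Step Size]\label{a:start}
The step size $\gamma\in(0,\gamma_0]$ is fixed and $|\theta^{(0)}-\theta_0|\le r$, where one of the following holds:
\begin{enumerate}
\item[(a)] $\rho$ is affine in $\theta$, the eigenvalues of $V(Z;\theta)$ are bounded away from zero on each bounded set of $\theta$, and $r$ is any fixed number;
\item[(b)] $r\le r_0$.
\end{enumerate}
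\end{assumption}

The positive constants $r_0$ and $\gamma_0$ come from Lemmas~\ref{lem:energy} and~\ref{lem:linear} and do not depend on $n$. They depend only on the bounds assumed above, on a lower bound for the matrix $\E[A^\top\Kcal A]$, and in case (a) on $r$.

Define the \emph{population path} $\bar\theta^{(t)}$ by running \eqref{eq:gda} from the same starting point, with $\E$ in place of $\E_n$ and with the linear critic $\Phi(z)w$.

\begin{theorem}[Optimization Error]\label{thm:opt}
Under Assumptions~\ref{a:rho}--\ref{a:start}, for all large $n$ and all $t\ge1$,
\[
|\bar\theta^{(t)}-\theta_0|\le\frac{\omega_{n,t}}{t}\,|\theta^{(0)}-\theta_0|.
\]
The numbers $\omega_{n,t}$ are bounded, do not depend on $\theta^{(0)}$, and tend to zero as $\min(n,t)\to\infty$.
\end{theorem}

The eigenvalues of $\Kcal$ typically accumulate at zero, so the game is not strongly concave and the usual linear convergence arguments do not apply. Our proof uses a special property of the VMM payoff: the interaction $\E[f^\top A](\theta-\theta_0)$ between the players is controlled by the same norm of $f$ that appears in the weighting term.

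\subsection{Asymptotic Normality}

Our main technical result says that the actual path differs from the population path by exactly the efficient sampling error.

\begin{theorem}[Asymptotic Linearity]\label{thm:linear}
Let Assumptions~\ref{a:rho}--\ref{a:start} hold, and let $\tau_n\to\infty$ with $\tau_n=O(\sqrt n)$. Then
\[
\sup_{|\theta^{(0)}-\theta_0|\le r}\big|\theta^{(\tau_n)}-\bar\theta^{(\tau_n)}-\E_n[\varphi(X)]\big|=o_p(n^{-1/2}).
\]
\end{theorem}

Because of the supremum, the starting point may depend on the data. The weights in \eqref{eq:gda} are initially computed at a wrong parameter, and the critic is fitted to the same data at every step. Neither affects the sampling error to first order.

\subsection{Efficiency}

Together, these results give efficiency.

\begin{theorem}[Efficiency]\label{thm:eff}
Let Assumptions~\ref{a:rho}--\ref{a:start} hold and let $\tau_n\asymp\sqrt n$. Then
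\[
\hat\theta_n=\theta_0+\E_n[\varphi(X)]+o_p(n^{-1/2}).
\]
In particular, $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,\Omega_0^{-1})$, and $\hat\theta_n$ is semiparametrically efficient for \eqref{eq:cmr}.
\end{theorem}

Here is an informal account of the order $\sqrt n$. If $\Kcal$ has eigenvalues $\lambda_j$, then after $t$ steps the critic has fitted about $\sum_j\min(1,t\lambda_j)$ directions of noise. This number is $o(t)$, because $\Kcal$ has finite trace. It produces a many-instrument bias of size $o(t/n)$, while the starting point contributes $o(1/t)$. At $t\asymp\sqrt n$ both are just negligible. The next theorem shows that there is no room on either side.

\begin{theorem}[Necessity]\label{thm:sharp}
There is a $\gamma_1>0$ with the following property. Let $0<\gamma\le\gamma_1$, and let $\tau_n\to\infty$ be any sequence that does not satisfy $\tau_n\asymp\sqrt n$. Then there are a problem, a critic and a starting point, none depending on $n$, that satisfy Assumptions~\ref{a:rho}--\ref{a:start} with this $\gamma$, and for which $\sqrt n|\hat\theta_n-\theta_0|\to\infty$ in probability along a subsequence.
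\end{theorem}

The examples have a categorical instrument and a critic with one weight per category. In the example for long schedules, training even starts at $\theta_0$. For a particular problem and critic, a wider range of schedules may be efficient.

\subsection{Implementing Trained VMM Estimators}

Theorem~\ref{thm:eff} prescribes $\tau_n=\lceil c\sqrt n\rceil$, with any $c>0$. The lower limit arises because the critic retains a memory of early iterates, and it can be avoided by erasing this memory. Define the \emph{$k$-step trained VMM} estimator by making $k$ runs of length $\tau_n$, each starting from the previous estimate with the critic reset to $w=0$.

\begin{corollary}\label{cor:k}
Let Assumptions~\ref{a:rho}--\ref{a:start} hold and fix $k\ge1$. If $n^{1/(2k)}=O(\tau_n)$ and $\tau_n=O(\sqrt n)$, then the $k$-step trained VMM estimator satisfies the conclusions of Theorem~\ref{thm:eff}.
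\end{corollary}

\section{Neural Critics}\label{sec:neural}

Let $Z$ take values in a compact subset of $\R^d$, and let $\sigma$ be the ReLU or a leaky ReLU. A network with $\ell$ hidden layers of width $W_n$ is given by
\[
h_0(z)=z,\qquad h_j(z)=W_n^{-1/2}\sigma(Q_jh_{j-1}(z)+c_j)\quad(1\le j\le\ell),\qquad f(z)=Q_{\ell+1}h_\ell(z).
\]
The hidden weights and biases are initialized as independent standard Gaussians, and $Q_{\ell+1}$ is initialized at zero. In backpropagation, $\sigma'(0)$ may be any number in $[0,1]$.

\begin{theorem}[Neural VMM]\label{thm:neural}
Fix any depth $\ell\ge1$. Suppose that all layers are trained by \eqref{eq:gda} and $W_n/n^{3/2}\to\infty$, or that only the output layer is trained and $W_n\to\infty$. Then every subsequence has a further subsequence along which Assumption~\ref{a:critic} holds for almost every initialization, with a nonrandom bound in (i) and a nonrandom $\Kcal$. Consequently, Theorems~\ref{thm:linear}, \ref{thm:eff} and~\ref{thm:inf} and Corollary~\ref{cor:k} hold for this critic under their remaining assumptions.
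\end{theorem}

There is no upper limit on the width. In comparison with the neural efficiency theorem of \citet{vmm}, we need no kernel penalty, no control of inverse Gram matrices, and no global optimization over the network. With polynomial width, the estimator is computed in polynomially many operations.

\section{Inference}\label{sec:inference}

Wald intervals for $\beta^\top\theta_0$ require an estimate of $\beta^\top\Omega_0^{-1}\beta$. \citet{vmm} express this quantity through a second game. We use their game with a rescaled linear term:
\[
\mathcal U_n^{\mathrm{Inf}}(x,f)=\E_n[f(Z)^\top D(X;\hat\theta_n)x]-\tfrac14\E_n[(f(Z)^\top\rho(X;\hat\theta_n))^2]-s_n^{-1/2}\beta^\top x.
\]
Starting from $x=0$ and $w=0$, take $s_n$ simultaneous gradient steps of size $\gamma$, descending in $x\in\R^b$ and ascending in $w$. Let $\hat x$ be the last iterate of $x$.

\begin{theorem}[Inference]\label{thm:inf}
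Let Assumptions~\ref{a:rho}--\ref{a:start} hold and let $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. If $s_n\to\infty$ and $s_n=o(\sqrt n)$, then $2\sqrt{s_n}\,\hat x\to\Omega_0^{-1}\beta$ in probability.
\end{theorem}

For $\beta\ne0$, the variance estimate $2\sqrt{s_n}\,\beta^\top\hat x$ therefore gives asymptotically exact Wald intervals around the estimator of Theorem~\ref{thm:eff}.

\section{Examples}\label{sec:examples}

\subsection{Linear Instrumental Variable Regression}

In Example~\ref{ex:iv}, suppose that $(Y,T,Z)$ is bounded, that $\E[\E[T\mid Z]\E[T\mid Z]^\top]$ is invertible, and that $\E[\operatorname{Var}(Y\mid T,Z)\mid Z]\ge\lambda>0$. The last condition gives $V(Z;\theta)\ge\lambda$ for all $\theta$, so case (a) of Assumption~\ref{a:start} applies. From any starting point, and for all small enough step sizes, neural VMM trained for order $\sqrt n$ steps is efficient. The first stage and the conditional variance may be nowhere continuous. When Lemma~\ref{lem:exact} also applies, solving the game exactly with the same network is inconsistent from any such wrong starting point.

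\subsection{Smooth Nonlinear Regression}

Let $\rho=Y-g(T;\theta)$, with bounded data and with $g$ jointly three times continuously differentiable. The smoothed hinge function used by \citet{vmm} is one such $g$. Suppose that $V\ge\lambda>0$ and that the coordinates of $\E[\nabla_\theta g(T;\theta_0)\mid Z]$ are linearly independent. Then case (b) applies. Training from any consistent estimate is efficient, however slowly that estimate converges.

\section{Related Work}\label{sec:related}

\subsection{Efficient Adversarial Estimation}

The game, the continuously updated prior and the inference game are due to \citet{deepgmm} and \citet{vmm}. \citet{fgel,kmm} obtain efficiency for empirical likelihood analogues with a Hilbert norm penalty on the critic. \citet{kaji} and \citet{metzger} give asymptotic theory for other adversarial estimators, including neural ones. These results concern exact or near solutions of a game. By Lemma~\ref{lem:exact}, such an approach cannot explain unregularized training of a large critic. Under the usual correspondence $\alpha\approx1/t$ between a Tikhonov penalty and training time, our schedule also lies just outside the range $\alpha_n\gg n^{-1/2}$ used for kernel VMM.

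\subsection{Statistical Theory of Iterative Methods}

Early stopping is a well-known regularizer in regression \citep{yao}. \citet{carrasco} obtains efficient instrumental variable estimators by using Landweber--Fridman iterations to regularize the first stage. There the iteration defines a linear smoother, and the parameter is then solved for. In \eqref{eq:gda}, the parameter, the critic and the weighting evolve together, and the starting point must be forgotten at a faster rate than $n^{-1/2}$. \citet{liao} prove convergence rates for gradient descent ascent with wide networks in regularized structural equation models, but do not establish efficiency. \citet{sgmm} obtain efficiency for a stochastic approximation to GMM with finitely many moments.

Two of our tools are borrowed. The linearization of wide networks follows \citet{daniely}, \citet{jacot} and \citet{chizat}. Adding a cross term to an energy function is standard in hypocoercivity \citep{villani} and in primal-dual dynamics \citep{quli}. We combine that energy with a second estimate, based on the payoff itself. This gives bounds that need no spectral gap, and identifies the accumulated response of the dynamics with the efficient instruments.

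\section{Conclusion}

Gradient training supplies the regularization that neural VMM needs. Order $\sqrt n$ steps give an efficient estimator without smoothness of the instruments, and no other order does so for all problems and critics in our class.

Three questions remain. Our analysis does not cover the minibatch, adaptive optimizers used in practice. It also does not cover narrow networks whose features change substantially during training. Finally, we have kept $\theta$ finite-dimensional, and it would be useful to know whether training gives efficient functionals of a neural structural function.

\begin{thebibliography}{99}\small
\bibitem[Ai and Chen(2003)]{aichen} C. Ai and X. Chen. Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica}, 71, 2003.
\bibitem[Bennett and Kallus(2023)]{vmm} A. Bennett and N. Kallus. The variational method of moments. \emph{J. R. Stat. Soc. B}, 85, 2023.
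\bibitem[Bennett et~al.(2019)]{deepgmm} A. Bennett, N. Kallus, and T. Schnabel. Deep generalized method of moments for instrumental variable analysis. \emph{NeurIPS}, 2019.
\bibitem[Carrasco(2012)]{carrasco} M. Carrasco. A regularization approach to the many instruments problem. \emph{J. Econometrics}, 170, 2012.
\bibitem[Chamberlain(1987)]{chamberlain} G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics}, 34, 1987.
\bibitem[Chen et~al.(2023)]{sgmm} X. Chen, S. Lee, Y. Liao, M. H. Seo, Y. Shin, and M. Song. SGMM: Stochastic approximation to generalized method of moments. arXiv preprint, 2023.
\bibitem[Chizat et~al.(2019)]{chizat} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Daniely et~al.(2016)]{daniely} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
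\bibitem[Dikkala et~al.(2020)]{dikkala} N. Dikkala, G. Lewis, L. Mackey, and V. Syrgkanis. Minimax estimation of conditional moment models. \emph{NeurIPS}, 2020.
\bibitem[Jacot et~al.(2018)]{jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Kaji et~al.(2023)]{kaji} T. Kaji, E. Manresa, and G. Pouliot. An adversarial approach to structural estimation. \emph{Econometrica}, 91, 2023.
\bibitem[Kremer et~al.(2022)]{fgel} H. Kremer, J.-J. Zhu, K. Muandet, and B. Sch\"olkopf. Functional generalized empirical likelihood estimation for conditional moment restrictions. \emph{ICML}, 2022.
\bibitem[Kremer et~al.(2023)]{kmm} H. Kremer, Y. Nemmour, B. Sch\"olkopf, and J.-J. Zhu. Estimation beyond data reweighting: Kernel method of moments. \emph{ICML}, 2023.
\bibitem[Leshno et~al.(1993)]{leshno} M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
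\bibitem[Liao et~al.(2020)]{liao} L. Liao, Y.-L. Chen, Z. Yang, B. Dai, M. Kolar, and Z. Wang. Provably efficient neural estimation of structural equation models: An adversarial approach. \emph{NeurIPS}, 2020.
\bibitem[Metzger(2022)]{metzger} J. Metzger. Adversarial estimators. arXiv:2204.10495, 2022.
\bibitem[Newey(1990)]{newey} W. K. Newey. Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 58, 1990.
\bibitem[Pinelis(1994)]{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Qu and Li(2019)]{quli} G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. \emph{IEEE Control Systems Letters}, 3, 2019.
\bibitem[Simon(2005)]{simon} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. AMS, 2005.
\bibitem[van~der Vaart(1998)]{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
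\bibitem[Villani(2009)]{villani} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.}, 202, 2009.
\bibitem[Yao et~al.(2007)]{yao} Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. \emph{Constr. Approx.}, 26, 2007.
\end{thebibliography}

\appendix

\section{Additional Definitions}

Assumptions~\ref{a:rho}--\ref{a:start} are in force throughout Appendices A and B, and $n$ is large. Constants in $\lesssim$ do not depend on $n$, on time indices or on the starting point. They may depend on $\gamma$, except while $\gamma_0$ is being chosen.

Regard $\Phi$ as an operator $\Wcal_n\to L_2$, so that $\Kcal_n=\Phi\Phi^*$. Regard $A$ as an operator $\R^b\to L_2$, and set $H=\Phi^*A$. Then $H^*H=A^*\Kcal_nA\to A^*\Kcal A$, which is positive definite because $A$ and $\Kcal$ are injective. Hence
\begin{equation}\label{eq:H}
\norm{Hx}\gtrsim|x|.
\end{equation}

The state of training is $y=(w,x)\in\Wcal_n\times\R^b$, where $x=\theta-\theta_0$. Its image in function space is
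\[
\Ocal y=(\Phi w,x)\in\Vcal:=L_2\times\R^b .
\]
On $\Vcal$ define, with $\theta=\theta_0+x$,
\begin{align*}
G(f,x)&=\big(\E[\rho(X;\theta)\mid Z]-\tfrac12V(Z;\theta)f,\ -\E[D(X;\theta)^\top f(Z)]\big),\\
G_0(f,x)&=(Ax-\tfrac12Vf,\ -A^*f),\qquad N=G-G_0,\qquad M=I+\gamma\Ocal^*G_0\Ocal .
\end{align*}
The population path starts at $\bar y_0=(0,x_0)$ and satisfies
\begin{equation}\label{eq:pop}
\bar y_{t+1}=\bar y_t+\gamma\Ocal^*G(\Ocal\bar y_t)=M\bar y_t+\gamma\Ocal^*N(\Ocal\bar y_t).
\end{equation}
We have $N(0)=0$. Since $D$ and $V(Z;\cdot)$ are Lipschitz, for $|x|,|\tilde x|\le2r+1$ we also have
\begin{equation}\label{eq:N}
\norm{N(f,x)-N(\tilde f,\tilde x)}\lesssim(|x|+|\tilde x|+\norm{\tilde f})\,\norm{(f-\tilde f,x-\tilde x)}.
\end{equation}
Let $J$ change the sign of the $x$ coordinate. Then $G_0^*=JG_0J$ and $M^*=JMJ$, so all norm bounds below for $M$ also hold for $M^*$.

The actual path $y_t=(w_t,x_t)$ satisfies
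\begin{equation}\label{eq:emp}
y_{t+1}=My_t+\gamma\{\Ocal^*N(\Ocal y_t)+\zeta_t+\nu_t\},\qquad\zeta_t=\xi(x_t)+\Delta(x_t)w_t .
\end{equation}
Here, with $\rho$ and $D$ evaluated at $\theta_0+x$, the sampling errors are
\[
\xi(x)=(\E_n-\E)\big(\Phi(Z)^*\rho,\,0\big),\qquad
\Delta(x)w=-(\E_n-\E)\big(\tfrac12\Phi(Z)^*\rho\rho^\top\Phi(Z)w,\ D^\top\Phi(Z)w\big).
\]
The term $\nu_t$ is the error from linearizing the critic. By Assumption~\ref{a:critic}(ii), $\norm{\nu_t}=o(n^{-3/4})$ uniformly while $y_t$ stays in a fixed bounded set.

\section{Additional Technical Lemmas}

\begin{lemma}[Energy]\label{lem:energy}
There are positive $c,c_1,r_0,\gamma_0$ such that $\Ecal(y)=\frac12\norm y^2-c\inner w{Hx}$ has the following properties.
\begin{enumerate}
\item[(a)] $\frac14\norm y^2\le\Ecal(y)\le\norm y^2$, $\norm{\Ocal\nabla\Ecal(y)}\lesssim\norm{\Ocal y}$, and $\inner{\Ocal\nabla\Ecal(y)}{G_0\Ocal y}\le-4c_1\norm{\Ocal y}^2$.
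\item[(b)] If $\gamma\le\gamma_0$, then $\Ecal(My)\le\Ecal(y)-c_1\gamma\norm{\Ocal y}^2$ for all $y$. If also $|x|\le2r$, the same bound holds for $\Ecal(y+\gamma\Ocal^*G(\Ocal y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds when $c\norm H\le1/2$. With $f=\Phi w$, we have $\Ocal\nabla\Ecal(y)=(f-c\Kcal_nAx,\ x-cA^*f)$, which gives the second. The interaction terms $\pm\inner f{Ax}$ cancel, so
\[
\inner{\Ocal\nabla\Ecal(y)}{G_0\Ocal y}=-\tfrac12\inner f{Vf}-c\norm{Hx}^2+\tfrac c2\inner{\Kcal_nAx}{Vf}+c|A^*f|^2 .
\]
For small $c$, the third claim follows from $V\succeq\lambda I$, \eqref{eq:H} and Young's inequality.

We next show that $\inner{\Ocal\nabla\Ecal(y)}{G(\Ocal y)}\le-2c_1\norm{\Ocal y}^2$ when $|x|\le2r$. In case (a) of Assumption~\ref{a:start}, $G$ is $G_0$ with $V$ replaced by $V(Z;\theta_0+x)$. The same calculation applies, with $c,c_1$ chosen uniformly over $|x|\le2r$. In case (b), \eqref{eq:N} gives $\norm{N(\Ocal y)}\lesssim|x|\norm{\Ocal y}$, which is absorbed if $r_0\le1/2$ is small enough.

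Finally, $\Ecal(y+\gamma u)=\Ecal(y)+\gamma\inner{\nabla\Ecal(y)}u+\gamma^2\Ecal(u)$. Both $u=\Ocal^*G_0\Ocal y$ and $u=\Ocal^*G(\Ocal y)$ satisfy $\norm u\lesssim\norm{\Ocal y}$ on the stated domains. This gives (b) for small $\gamma_0$.
\end{proof}

\begin{lemma}[Linear Dynamics]\label{lem:linear}
After decreasing $\gamma_0$ if necessary, the following hold for all $t\ge0$:
\begin{enumerate}
\item[(a)] $\norm{M^t}\lesssim1$ and $\sum_{s\ge0}\norm{\Ocal M^sy}^2\lesssim\norm y^2$;
\item[(b)] $\norm{\Ocal M^ty}\lesssim\norm{\Ocal y}$;
\item[(c)] $\norm{\Ocal M^t}+\norm{M^t\Ocal^*}\lesssim(t+1)^{-1/2}$ and $\norm{\Ocal M^t\Ocal^*}+\norm{M^{t+1}-M^t}\lesssim(t+1)^{-1}$;
\item[(d)] $\norm{\sum_{s<t}\Ocal M^s\Ocal^*}\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by summing the inequality in Lemma~\ref{lem:energy}(b).

For (b), write $M^ty=(w_t,x_t)$, $f_t=\Phi w_t$ and $a=\norm{\Ocal y}$. The increments $(\dot w_t,\dot x_t):=M^t(M-I)y$ follow the same linear dynamics, and $\norm{(M-I)y}\lesssim a$. By (a),
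\begin{equation}\label{eq:incr}
\sup_t(\norm{\dot w_t}^2+|\dot x_t|^2)+\sum_t|\dot x_t|^2\lesssim a^2 .
\end{equation}
Now consider the quadratic payoff $U(w,x)=\inner w{Hx}-\frac14\inner{\Phi w}{V\Phi w}$. As $\dot w_t=\gamma\nabla_wU$ and $\dot x_t=-\gamma\nabla_xU$, for small $\gamma_0$ we have
\[
U(w_{t+1},x_{t+1})-U(w_t,x_t)=\gamma^{-1}(\norm{\dot w_t}^2-|\dot x_t|^2)+U(\dot w_t,\dot x_t)\ge-2\gamma^{-1}|\dot x_t|^2 .
\]
Since $|U(y)|\lesssim a^2$, summing gives $U(w_t,x_t)\ge-Ca^2$. Moreover $H^*w_t=-\dot x_t/\gamma$, so $\norm{f_t}^2\lesssim a^2+a|x_t|$. On the other hand, $Hx_t=\dot w_t/\gamma+\frac12\Phi^*Vf_t$, so $|x_t|\lesssim a+\norm{f_t}$ by \eqref{eq:H} and \eqref{eq:incr}. The last two bounds imply (b).

For (c), parts (b) and (a) give $(t+1)\norm{\Ocal M^ty}^2\lesssim\sum_{s\le t}\norm{\Ocal M^sy}^2\lesssim\norm y^2$. Applying this to $M^*$ and taking adjoints bounds $M^t\Ocal^*$. With $s=\lfloor t/2\rfloor$, the other two bounds follow from
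\[
\Ocal M^t\Ocal^*=(\Ocal M^s)(M^{t-s}\Ocal^*),\qquad M^{t+1}-M^t=\gamma(M^s\Ocal^*)G_0(\Ocal M^{t-s}).
\]

For (d), let $\Pi$ be the orthogonal projection onto the closure $\Vcal_n$ of the range of $\Ocal$. Lemma~\ref{lem:energy}(a) gives $\norm{\Pi G_0v}\gtrsim\norm v$ on $\Vcal_n$. The same is true of $\Pi G_0^*$, because $J$ commutes with $\Pi$. Thus $\Pi G_0$ is invertible on $\Vcal_n$, with a uniformly bounded inverse. Since $\Ocal^*=\Ocal^*\Pi$, the claim follows from (b) and the identity
\[
\gamma\sum_{s<t}\Ocal M^s\Ocal^*\,\Pi G_0\Ocal y=\Ocal(M^t-I)y.\qedhere
\]
\end{proof}

Fix a unit vector $e\in\R^b$. The response of $e^\top x$ to a perturbation made $t$ steps earlier is described by
\[
\chi_t=(M^*)^t(0,e),\qquad\psi_t=\Ocal\chi_t,\qquad\Psi_t=\gamma\sum_{s<t}\psi_s .
\]
These do not depend on the data. Since $(0,e)=\Ocal^*(0,e)$, Lemma~\ref{lem:linear} gives $\norm{\chi_t}\lesssim(t+1)^{-1/2}$ and $\norm{\psi_t}\lesssim(t+1)^{-1}$.

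\begin{lemma}[The Response Is the Efficient Instrument]\label{lem:response}
As $\min(n,t)\to\infty$, we have $t\norm{\psi_t}\to0$ and
\[
\Psi_t\to v_\star:=\big(-V^{-1}A\Omega_0^{-1}e,\ \tfrac12\Omega_0^{-1}e\big)\quad\text{in }\Vcal .
\]
\end{lemma}

\begin{proof}
Direct calculation gives $G_0^*v_\star=-(0,e)$. Write $v_\star=(f_\star,x_\star)$ and fix $\varepsilon>0$. The range of $\Kcal$ is dense, so there is $g\in L_2$ with $\norm{\Kcal g-f_\star}<\varepsilon$. Put $u_n=(\Phi^*g,x_\star)$. Then $\norm{u_n}\le R_\varepsilon$ for a constant $R_\varepsilon$, and $\norm{\Ocal u_n-v_\star}\le\varepsilon$ for large $n$. We have
\[
\gamma(0,e)=(I-M^*)u_n+\gamma\Ocal^*G_0^*(\Ocal u_n-v_\star).
\]
Apply $\Ocal(M^*)^t$. Lemma~\ref{lem:linear}(c) gives $\norm{\psi_t}\lesssim R_\varepsilon t^{-3/2}+\varepsilon/t$. If we instead sum over times before $t$, the first term telescopes to $\Ocal u_n-\Ocal(M^*)^tu_n$. Parts (c) and (d) then give $\norm{\Psi_t-v_\star}\lesssim R_\varepsilon t^{-1/2}+\varepsilon$. As $\varepsilon$ was arbitrary, both claims follow.
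\end{proof}

\begin{lemma}[Population Path]\label{lem:pop}
For all $t$, $|\bar x_t|\le2r$, $\norm{\Ocal\bar y_t}\lesssim|x_0|/(t+1)$ and $\norm{\bar y_t}\lesssim(t+1)^{-1/2}$.
\end{lemma}

\begin{proof}
Put $g_t=\norm{\Ocal\bar y_t}$. Since $\Ecal(\bar y_0)=|x_0|^2/2$, Lemma~\ref{lem:energy} and induction give $\norm{\bar y_t}\le2|x_0|$ and $\sum_tg_t^2\lesssim|x_0|^2$. Iterating \eqref{eq:pop},
\begin{equation}\label{eq:duhamel}
\bar y_t=M^t\Ocal^*(0,x_0)+\gamma\sum_{s<t}M^{t-1-s}\Ocal^*N(\Ocal\bar y_s).
\end{equation}
By \eqref{eq:N} and Lemma~\ref{lem:linear}(c),
\begin{equation}\label{eq:g}
g_t\lesssim\frac{|x_0|}{t+1}+\sum_{s<t}\frac{g_s^2}{t-s}.
\end{equation}
Let $u_t=(t+1)^{2/5}g_t$. As $t+1\le2(s+1)(t-s)$, we obtain $u_t\lesssim|x_0|+\sum_{s<t}(t-s)^{-3/5}g_su_s$. Cauchy--Schwarz gives $u_t^2\lesssim|x_0|^2+\sum_{s<t}g_s^2u_s^2$, so $u_t\lesssim|x_0|$ by Gronwall's inequality.

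Splitting the sum in \eqref{eq:g} at $t/2$ gives
\[
g_t\lesssim|x_0|/(t+1)+\log(t+2)\max_{t/2\le s\le t}g_s^2.
\]
One application improves the decay exponent from $2/5$ to $7/10$, and a second improves it to $1$. Finally, \eqref{eq:duhamel} gives $\norm{\bar y_t}\lesssim(t+1)^{-1/2}+\sum_{s<t}(t-s)^{-1/2}(s+1)^{-2}\lesssim(t+1)^{-1/2}$.
\end{proof}

In the remaining lemmas, $\tau=\tau_n\to\infty$ and $\tau=O(\sqrt n)$. For $L\ge1$, let $\mathcal A_L$ be the event that, on $\{|x|\le2r+1\}$, the maps $\xi$ and $\Delta$ have norms and Lipschitz constants at most $Ln^{-1/2}$.

\begin{lemma}[Sampling Errors]\label{lem:sampling}\leavevmode
\begin{enumerate}
\item[(a)] $\inf_nP(\mathcal A_L)\to1$ as $L\to\infty$.
\item[(b)] For nonrandom $y$, $\E\inner y{\xi(0)}^2+\E\norm{\Delta(0)^*y}^2\lesssim\norm{\Ocal y}^2/n$.
\item[(c)] $\max_{t\le\tau}\E\norm{\sum_{s<t}M^s\xi(0)}^2\to0$.
\end{enumerate}
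\end{lemma}

\begin{proof}
The summands defining $\xi$, $\Delta$ and their first derivatives are bounded and Lipschitz in $x$, uniformly in $n$, when operators carry the Hilbert--Schmidt norm. For independent centered Hilbert-valued variables with $\norm{\eta_i}\le a$, we have $P(\norm{\sum_{i\le n}\eta_i}>u\sqrt n)\le2e^{-u^2/(2a^2)}$ \citep{pinelis}. The normalized processes thus have sub-Gaussian values and increments, and chaining over the ball in $\R^b$ gives (a).

For $y=(w,x)$, the summands in (b) have norm at most $C(|\Phi(Z)w|+|x|)$ before centering. This proves (b).

For (c), let $(\lambda_{n,j},v_j)$ be the eigenpairs of $\Kcal_n$ and let $P_t=\sum_{s<t}M^s$. The first coordinate of $\xi(0)$ has covariance $n^{-1}\Phi^*V\Phi\preceq Cn^{-1}\Phi^*\Phi$. Also $\norm{P_t}\lesssim t$ and $\norm{P_t\Ocal^*}\lesssim\sqrt t$. Therefore
\[
\E\norm{P_t\xi(0)}^2\lesssim\frac1n\sum_j\norm{P_t(\Phi^*v_j,0)}^2\lesssim\frac{\tau^2}n\sum_j\min(\lambda_{n,j},1/\tau).
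\]
The last sum tends to zero, by trace norm convergence of $\Kcal_n$ and because $\tau\to\infty$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
On $\mathcal A_L$, for large $n$ and with constants depending on $L$,
\[
\norm{y_t}\lesssim1,\qquad\norm{\Ocal(y_t-\bar y_t)}\lesssim\sqrt{t/n},\qquad\norm{y_\tau-y_{\tau-t}}\lesssim\sqrt{t/\tau}\qquad(0\le t\le\tau).
\]
Moreover, $\sup_{|x_0|\le r}\norm{y_\tau}=o_p(1)$.
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:pop} from \eqref{eq:emp} gives $y_t-\bar y_t=S_t+Q_t$, where
\begin{equation}\label{eq:diff}
S_t=\gamma\sum_{s<t}M^{t-1-s}(\zeta_s+\nu_s),\qquad Q_t=\gamma\sum_{s<t}M^{t-1-s}\Ocal^*\{N(\Ocal y_s)-N(\Ocal\bar y_s)\}.
\end{equation}
Put $\epsilon_t=\norm{\Ocal(y_t-\bar y_t)}$, $\bar\epsilon_t=\max_{s\le t}\epsilon_s$ and $a_t=1+\max_{s\le t}\norm{y_s}$. If $\epsilon_s\le1$, then \eqref{eq:N} and Lemma~\ref{lem:pop} give
\begin{equation}\label{eq:Ndiff}
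\norm{N(\Ocal y_s)-N(\Ocal\bar y_s)}\lesssim\{(s+1)^{-1}+|x_s-\bar x_s|\}\,\epsilon_s .
\end{equation}

\emph{Step 1: boundedness.} We prove by induction on $t\le\tau$ that $\bar\epsilon_t\le n^{-1/5}$ and $a_t\le R$, for a constant $R\ge1+r$ chosen below. In this step, implicit constants do not depend on $R$. Suppose that the claim holds at $t-1$. For large $n$, we have $\norm{\zeta_s+\nu_s}\lesssim n^{-1/2}a_s$ when $s<t$. For $u\le t$, Lemma~\ref{lem:linear}(c), \eqref{eq:Ndiff} and Cauchy--Schwarz give
\begin{align*}
\epsilon_u&\lesssim a_{t-1}\sqrt{t/n}+\sum_{s<u}\frac{\{(s+1)^{-1}+n^{-1/5}\}\epsilon_s}{u-s}\\
&\lesssim a_{t-1}\sqrt{t/n}+n^{-1/5}(\log n)\bar\epsilon_t+\Big(\sum_{s<u}\frac{\epsilon_s^2}{(s+1)^2}\Big)^{1/2}.
\end{align*}
Square, apply Gronwall's inequality, and absorb the middle term. The result is $\bar\epsilon_t\lesssim R\sqrt{t/n}\lesssim Rn^{-1/4}$, which is below $n^{-1/5}$ for large $n$. It follows that, for $u\le t$,
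\[
\norm{Q_u}\lesssim\sum_{s<u}(u-s)^{-1/2}\{(s+1)^{-1}+\bar\epsilon_t\}\bar\epsilon_t\lesssim\bar\epsilon_t+\sqrt\tau\,\bar\epsilon_t^2\lesssim R^2n^{-1/4}.
\]
For large $n$ we thus have $a_u\le C+Cn^{-1/2}\sum_{s<u}a_s$, with $C$ independent of $R$. Hence $a_t\le Ce^{C\tau/\sqrt n}$. Choosing $R$ above the supremum of this bound over $n$ closes the induction, and proves the first two claims. We also obtain
\begin{equation}\label{eq:yS}
\norm{y_t-S_t}\le\norm{\bar y_t}+\norm{Q_t}\lesssim(t+1)^{-1/2}\qquad(t\le\tau).
\end{equation}

\emph{Step 2: slow variation.} By Lemma~\ref{lem:linear}, $\norm{M^{j+t}-M^j}\lesssim\min\{1,t/(j+1)\}\le\sqrt{t/(j+1)}$. Consequently
\[
\norm{S_\tau-S_{\tau-t}}\lesssim n^{-1/2}\Big(t+\sum_{j<\tau}\sqrt{t/(j+1)}\Big)\lesssim\sqrt{t/\tau}.
\]
With \eqref{eq:yS}, this proves the third claim for $1\le t\le\tau/2$. For larger $t$ it follows from boundedness.

\emph{Step 3: the terminal state.} On $\mathcal A_L$ we have $\norm{\zeta_s-\xi(0)}\lesssim n^{-1/2}\norm{y_s}$ and $\sum_{s<\tau}\norm{\nu_s}=o(n^{-1/4})$. Put $z_t=(t+1)^{-1/2}+\norm{\sum_{s<t}M^s\xi(0)}$. Then \eqref{eq:yS} gives $\norm{y_t}\lesssim z_t+n^{-1/2}\sum_{s<t}\norm{y_s}$. By Gronwall's inequality,
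\[
\norm{y_\tau}\lesssim z_\tau+n^{-1/2}\sum_{s<\tau}z_s .
\]
The right side does not depend on $x_0$, and its mean tends to zero by Lemma~\ref{lem:sampling}(c). Lemma~\ref{lem:sampling}(a) completes the proof.
\end{proof}

\section{Omitted Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Boundedness of $\omega_{n,t}$ follows from Lemma~\ref{lem:pop}. By \eqref{eq:duhamel},
\[
e^\top\bar x_t=\inner{\psi_t}{(0,x_0)}+\gamma\sum_{s<t}\inner{\psi_{t-1-s}}{N(\Ocal\bar y_s)},
\]
and $\norm{N(\Ocal\bar y_s)}\lesssim|x_0|(s+1)^{-2}$. Splitting the sum at $t/2$ gives
\[
|e^\top\bar x_t|\lesssim|x_0|\Big\{\max_{t/2-1\le u\le t}\norm{\psi_u}+t^{-2}\log(t+1)\Big\}.
\]
Now apply Lemma~\ref{lem:response} to each coordinate vector $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemma~\ref{lem:sampling}(a), it suffices to work on $\mathcal A_L$ for each fixed $L$. All random bounds below are uniform in $x_0$. From \eqref{eq:diff}, for $1\le t\le\tau$,
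\begin{equation}\label{eq:exp}
e^\top(x_t-\bar x_t)=\underbrace{\gamma\sum_{u<t}\inner{\chi_u}{\xi(0)}}_{\mathrm I_t}+\underbrace{\gamma\sum_{u<t}\inner{\Delta(0)^*\chi_u}{w_{t-1-u}}}_{\mathrm{II}_t}+\mathrm{III}_t .
\end{equation}

\emph{The remainder.} Put $d=\max_{t\le\tau}|x_t-\bar x_t|$. The term $\mathrm{III}_t$ has three parts. Replacing $\xi(x_s),\Delta(x_s)$ by $\xi(0),\Delta(0)$ contributes at most
\[
C\sum_{s<t}(t-s)^{-1/2}n^{-1/2}\{(s+1)^{-1}+d\}.
\]
By \eqref{eq:Ndiff} and Lemma~\ref{lem:stable}, $Q_t$ contributes at most
\[
C\sum_{s<t}(t-s)^{-1}\{(s+1)^{-1}+d\}\sqrt{s/n}.
\]
The errors $\nu_s$ contribute $o(n^{-3/4})\sqrt\tau=o(n^{-1/2})$. Altogether,
\begin{equation}\label{eq:III}
|\mathrm{III}_t|\lesssim(nt)^{-1/2}\log(t+1)+d\,n^{-1/4}\log n+o(n^{-1/2}).
\end{equation}
Lemma~\ref{lem:sampling}(b) and $\norm{\psi_u}\lesssim(u+1)^{-1}$ give
\[
\max_{t\le\tau}(|\mathrm I_t|+|\mathrm{II}_t|)\lesssim\sum_{u<\tau}\{|\inner{\chi_u}{\xi(0)}|+\norm{\Delta(0)^*\chi_u}\}=O_p(n^{-1/2}\log n).
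\]
Maximize \eqref{eq:exp} over $t$ and over coordinate vectors $e$, and absorb the multiple of $d$. This gives $d=O_p(n^{-1/2}\log n)$. Since $\tau\to\infty$, \eqref{eq:III} then yields $\mathrm{III}_\tau=o_p(n^{-1/2})$.

\emph{The overfitting term.} Write
\[
\mathrm{II}_\tau=\Big\langle\Delta(0)^*\gamma\sum_{u<\tau}\chi_u,\ w_\tau\Big\rangle+\gamma\sum_{u<\tau}\inner{\Delta(0)^*\chi_u}{w_{\tau-1-u}-w_\tau}.
\]
As $\Psi_\tau$ is bounded, Lemmas~\ref{lem:sampling}(b) and~\ref{lem:stable} show that the first term is $O_p(n^{-1/2})\,o_p(1)$. The second is at most $C\sum_{u<\tau}\norm{\Delta(0)^*\chi_u}\sqrt{(u+1)/\tau}$ in absolute value. The mean of this bound is at most
\[
Cn^{-1/2}\sum_{u<\tau}\norm{\psi_u}\sqrt{(u+1)/\tau}=o(n^{-1/2}),
\]
because $u\norm{\psi_u}$ is bounded and tends to zero as $\min(n,u)\to\infty$.

\emph{The leading term.} If $f_\tau\in L_2$ is the first coordinate of $\Psi_\tau$, then $\mathrm I_\tau=\E_n[f_\tau(Z)^\top\rho(X;\theta_0)]$. The function $f_\tau$ is nonrandom. Hence $\mathrm I_\tau-e^\top\E_n[\varphi(X)]$ has mean zero and variance at most $Cn^{-1}\norm{\Psi_\tau-v_\star}^2$, which is $o(1/n)$ by Lemma~\ref{lem:response}.
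\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff} and Corollary~\ref{cor:k}]
By Theorems~\ref{thm:opt} and~\ref{thm:linear}, one run maps an initial error $x_0$ to
\[
\E_n[\varphi(X)]+o(\tau_n^{-1})|x_0|+o_p(n^{-1/2}),
\]
uniformly over $|x_0|\le r$. With probability tending to one, this error is again a valid starting error. After $k$ runs it is $\E_n[\varphi(X)]+o(\tau_n^{-k})+o_p(n^{-1/2})$, which gives both expansions. The function $\varphi$ is the efficient influence function for \eqref{eq:cmr} and has covariance $\Omega_0^{-1}$ \citep{chamberlain}. An estimator that is asymptotically linear with the efficient influence function is regular and efficient \citep[Lemma 25.23]{vdv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $Z$ take values in $\{0,1,\dots\}$ with probabilities $p_z$, where $p_0\ge1/2$. Let $\eta=\pm\sqrt2$ with equal probabilities, independently of $Z$. The critic is $f_w(z)=w(z)$ with $w\in\ell_2$. Then $\Kcal$ is multiplication by $p_z$, and Assumption~\ref{a:critic} holds. In both examples below, $\theta_0=0$, $V=2$ and $A^*\Kcal A\ge1/4$. Thus $r_0$ and $\gamma_0$ can be chosen independently of $(p_z)$, and we take $\gamma_1=\min(\gamma_0,1/2)$.

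Given a small $\delta\le1/2$ and integers $t_i\ge2^i/\delta$, let $m_i=\lfloor\delta2^{-i}t_i\rfloor$. For each pair $i,j\ge1$, create $m_i$ categories of probability $2^{-j}/t_i$. Their total mass is at most $\delta$, and category $0$ receives the rest. The pair $(w(0),x)$ will be governed by
\[
M_0=\begin{pmatrix}1-\gamma p_0&\gamma p_0\\-\gamma p_0&1\end{pmatrix}.
\]
Its eigenvalues have squared modulus $1-\gamma p_0+\gamma^2p_0^2<1$. So $q_t=(M_0^t)_{22}$ decays geometrically, uniformly in $p_0\in[1/2,1]$. Inverting $I-M_0$ gives $\sum_tq_t=1/(\gamma p_0)$.

\emph{Short schedules.} Suppose that $\liminf\tau_n/\sqrt n=0$. Choose $n_i$ so that $t_i=\tau_{n_i}$ satisfies $t_i\ge2^i/\delta$ and $2^{-i}\sqrt{n_i}/t_i\to\infty$. Let $\rho=\theta+\eta s(\theta)$, where $s$ is smooth and equals $(1-\theta^2/2)^{1/2}$ on $[-1,1]$. Start at $x_0=r_0\le1/2$. On $[-1,1]$ we have $\E[\rho\mid Z]=\theta$ and $V(Z;\theta)=2$. The population path stays in this interval, and is therefore exactly linear. Eliminating the weights of the categories $z\ge1$ gives
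\[
\bar x=x_0q-\mathcal T\bar x,\qquad(\mathcal Tu)_t=\gamma(q*k*u)_{t-2},\qquad k_t=\gamma\sum_{z\ge1}p_z^2(1-\gamma p_z)^t,
\]
where $*$ is convolution and sequences vanish at negative times. Summing over $j$ shows that, with constants depending only on $\gamma$,
\[
k_t\asymp\delta\kappa_t,\qquad\kappa_t=\sum_i2^{-i}t_i^{-1}(1+t/t_i)^{-2}.
\]
We have $\sum_t\kappa_t\le2$, $\kappa_u\le4\kappa_t$ for $u\ge t/2$, and $\kappa_{t-u}\le(1+u)^2\kappa_t$. Hence $\kappa*\kappa\lesssim\kappa$ and $|q|*\kappa\lesssim\kappa$. It follows that $|\mathcal T^jq|\le(C\delta)^j\kappa$ for $j\ge1$, with $C$ depending only on $\gamma$. For small $\delta$, the Neumann series gives
\[
\bar x_t/x_0=q_t-(\mathcal Tq)_t+O(\delta^2\kappa_t).
\]
Next, $0\le k_t-k_{t+1}\lesssim k_{\lfloor t/2\rfloor}/t\lesssim k_t/t$, so $k_{t-u}/k_t\to1$ for each fixed $u$. By dominated convergence, $(\mathcal Tq)_t/k_t\to\gamma(\sum_uq_u)^2=1/(\gamma p_0^2)$. Also $q_t/k_t\to0$, since $k_t$ decays at most polynomially. Fix $\delta$ small enough, depending only on $\gamma$. Then $|\bar x_t|\gtrsim k_t$ for large $t$, and so $\sqrt{n_i}|\bar x_{t_i}|\gtrsim2^{-i}\sqrt{n_i}/t_i\to\infty$. Theorem~\ref{thm:linear}, applied along $(n_i)$, proves the claim.

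\emph{Long schedules.} Suppose that $\limsup\tau_n/\sqrt n=\infty$. Take $\delta=1/2$, and choose $n_i$ so that $t_i=\min(\tau_{n_i},\lfloor n_i^{2/3}\rfloor)$ satisfies $t_i\ge2^{i+1}$ and $2^{-i}t_i/\sqrt{n_i}\to\infty$. Let $\rho=\eta+\theta$ when $Z=0$, and $\rho=\eta(1+\theta)$ otherwise. Start at $x_0=0$.

Let $\hat p_z$ and $\bar\eta_z$ be the sample frequency and the sample mean of $\eta$ in an occupied category $z$. For $z\ge1$, the weight is $w_t(z)=\bar\eta_zu_t(z)$, where $u_0(z)=0$ and
\[
u_{t+1}(z)=\{1-\gamma\hat p_z(1+x_t)^2\}u_t(z)+\gamma\hat p_z(1+x_t).
\]
Define
\[
B_t=\sum_{z\ge1}\hat p_z\bar\eta_z^2u_t(z),\qquad b_t=\sum_{z\ge1}\hat p_z\bar\eta_z^2\{1-(1-\gamma\hat p_z)^t\}.
\]
If $|x_s|\le\varepsilon\le1/4$ for $s<t$, then $B_t=(1+O(\varepsilon))b_t$. To see this, compare with the recursions whose coefficients take their extreme values, and use concavity of $v\mapsto1-(1-v)^t$. The sequence $b_t$ is increasing and concave. Its limit is $o_p(1)$, since its mean is at most $2/n$ times the expected number of occupied categories.

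While $v_t=(w_t(0),x_t)$ satisfies $|v_t|\le1/4$, the updates give
\[
v_{t+1}=M_0v_t-\gamma(0,B_t)+O(\iota_n+|v_t|^2),\qquad\iota_n=|\hat p_0-p_0|+|\bar\eta_0|=O_p(n^{-1/2}).
\]
As $M_0$ is stable, induction shows that $\max_{s\le t}|v_s|\lesssim b_t+\iota_n$ for all $t$, with probability tending to one. Thus $B_t=(1+o_p(1))b_t$ uniformly in $t$. Concavity gives $(1-u/t)b_t\le b_{t-u}\le b_t$. Convolving with $q$, we conclude that
\[
x_{\tau_n}=-(1+o_p(1))\,b_{\tau_n}/p_0+O_p(n^{-1/2}).
\]
Now take $n=n_i$ and consider the $m_i$ categories of probability $1/(2t_i)$. By a Chernoff bound, all have $\hat p_z\ge1/(4t_i)$ with probability tending to one. For them, $1-(1-\gamma\hat p_z)^{\tau_n}\ge1-e^{-\gamma/4}$. Given the instruments, the variables $n\hat p_z\bar\eta_z^2$ are independent, with mean $2$ and bounded variance. Hence $b_{\tau_n}\gtrsim m_i/n_i$ with probability tending to one. Since $m_i/\sqrt{n_i}\to\infty$, the claim follows.
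\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neural}]
With probability tending to one, all initial $\norm{Q_j}$ and $|c_j|$ are at most $3\sqrt{W_n}$. Work on this event, and perturb the weights by at most $R$ in Euclidean norm. By induction over layers, the $h_j(z)$ are uniformly bounded for large $n$, and they change by $O(R/\sqrt{W_n})$. The Jacobian for the output layer is $Q\mapsto Qh_\ell(z)$. By the backpropagation formula, the Jacobian for the hidden layers has norm $O(\norm{Q_{\ell+1}}/\sqrt{W_n})$, and so vanishes at initialization. Finally, $f_w(z)-\Phi(z)w$ equals $Q_{\ell+1}$ applied to the change in $h_\ell(z)$. This proves (i), and bounds the quantity in (ii) by $O((R+R^2)/\sqrt{W_n})$. If only the output layer is trained, that quantity is zero.

The kernel of $\Kcal_n$ is $h_\ell(z)^\top h_\ell(z')I_m$, so for (iii) we may take $m=1$. Define $K_0(z,z')=z^\top z'$ and $K_j(z,z')=\E[\sigma(g_j(z))\sigma(g_j(z'))]$, where $g_j$ is a centered Gaussian process with covariance $K_{j-1}+1$. Conditioning on the previous layer and applying Chebyshev's inequality shows inductively that $h_j(z)^\top h_j(z')\to K_j(z,z')$ in probability, for each $z,z'$. Let $\Kcal$ have kernel $K_\ell$. Boundedness on the event above gives $\Kcal_n\to\Kcal$ in Hilbert--Schmidt norm and $\operatorname{tr}\Kcal_n\to\E[K_\ell(Z,Z)]=\operatorname{tr}\Kcal$, both in probability. For positive operators, these imply trace norm convergence \citep[Chapter 2]{simon}.

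It remains to prove injectivity. Suppose that the operator with kernel $K_j$ annihilates $v\in L_2$. Then $\inner v{\sigma(g_j)}=0$ almost surely. By continuity, $\inner v{\sigma(g)}=0$ for all $g$ in the support of the law of $g_j$ in $L_2$. This support is the closure of the range of its covariance operator. For $j=1$ it consists of the affine functions. Their images under $\sigma$ span a dense subspace of the continuous functions on any compact set \citep{leshno}, so $v=0$. For $j>1$ the covariance operator is injective by induction, so the support is all of $L_2$. As $\sigma(g)=g$ for $g\ge0$, we again get $v=0$.

Convergence in probability gives the claim about subsequences. The constants $r_0,\gamma_0$ are nonrandom. Applying the stated results conditionally on the initialization along these subsequences, and then using dominated convergence, gives them unconditionally.
\end{proof}

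\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Write $s=s_n$, and work on $\mathcal A_L\cap\{|\hat\theta_n-\theta_0|\le Ln^{-1/2}\}$. On this event, the operators $\E_n[\Phi(Z)^*D]$ and $\E_n[\Phi(Z)^*\rho\rho^\top\Phi(Z)]$ at $\hat\theta_n$ are within $O(n^{-1/2})$ of their population values at $\theta_0$. While the state $y_t=(w_t,x_t)$ of the inference game stays in a fixed ball, it therefore satisfies
\[
y_{t+1}=My_t+\gamma s^{-1/2}(0,\beta)+O(n^{-1/2}),\qquad y_0=0.
\]
Without the error term, the solution is $y_t^\circ=\gamma s^{-1/2}\sum_{u<t}M^u(0,\beta)$, which is bounded for $t\le s$ by Lemma~\ref{lem:linear}(c). By induction, $\norm{y_t-y_t^\circ}\lesssim s/\sqrt n\to0$, so the state does stay in a fixed ball. Lemma~\ref{lem:linear}(c) also gives $|x_s-x_s^\circ|\lesssim\sqrt{s/n}$. By Lemma~\ref{lem:response},
\[
\sqrt s\,e^\top\hat x=\inner{\Psi_s}{(0,\beta)}+O(s/\sqrt n)\to\tfrac12e^\top\Omega_0^{-1}\beta .
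\]
Letting $L\to\infty$ completes the proof.
\end{proof}

\end{document}
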